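# Gentle Starts of Large Flocks: a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader and $N$ followers move on a line. Each follower reacts to the relative position and velocity of its nearest neighbors, with weight $1-\rho$ in front and $\rho$ behind, and with fixed stabilizing gains. If the leader is kicked to unit speed, the transient of the last agent is exponentially large in $N$ unless $\rho=\frac12$. We ask how much of this instability remains if the leader may reach unit speed in any way it likes during a time $T$, with no bound on its acceleration. For $\rho<\frac12$ and $T=\tau N$ there is a sharp threshold $\tau_*$, determined by an obstacle problem. Below it every maneuver causes an exponentially large transient, and we find the optimal exponent. Above it the least transient is *bounded* in $N$, and we find its limit. No maneuver made of $o(N)$ kicks removes the instability, however long it lasts. For $\frac12\le\rho<1$ we find the least transient up to a constant factor for all $T$. In particular, the symmetric flock needs a time of order $N^2$ to start with a bounded transient, while the flock with $\rho<\frac12$ needs only a time of order $N$.

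## 1. Introduction

This note concerns a long row of cars waiting at a traffic light. The first car, the *leader*, has to reach cruising speed, and the others follow by watching their nearest neighbors. We want to know how quickly the leader can do this without breaking up the row.

Veerman and Tangerman [1] study the abrupt start, in which the velocity of the leader jumps from 0 to 1. They call the flock *impulse unstable* if the resulting transient of the last agent grows exponentially in $N$. For the symmetric interaction $\rho=\frac12$ the growth is linear [3]. Instability is derived in [1] for $\rho>\frac12$ and conjectured for $\rho<\frac12$. The full dichotomy is stated in [5, Theorem 4.2], with reference to [4]. Its frequency domain counterpart is in [2], and in [6] for $\rho=0$.

Later work improves the transients by changing the flock. One can use different weights for positions and velocities, which gives transients of order $N$ [7, 8], or add wave-absorbing feedback at its ends [9]. Here the flock of [1] is left as it is, and only the kick is changed. Shaping an input to avoid exciting a few modes is classical [10]. When $\rho<\frac12$, however, no small set of modes dominates [1, Section 4]. To our knowledge the optimal start of this flock has not been determined before.

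The equations of motion are

$$
\begin{aligned}
\ddot z_k&=\Big(f+g\frac{d}{dt}\Big)\big(z_k-(1-\rho)z_{k-1}-\rho z_{k+1}\big),\qquad 1\le k<N,\\
\ddot z_N&=\Big(f+g\frac{d}{dt}\Big)(z_N-z_{N-1}),
\end{aligned}\tag{1.1}
$$

where $f,g<0$ and $\rho\in[0,1)$ are fixed, and all $z_k$ vanish for $t\le0$. A *maneuver of duration $T$* is a finite signed measure $u$ on $[0,T]$ of total mass 1. It prescribes the orbit of the leader by $\ddot z_0=u$. The kick is $u=\delta_0$. Set

$$
Z_N(u)=\sup_{t>0}|z_0(t)-z_N(t)|,\qquad Z_N^*(T)=\inf_u Z_N(u),
$$

where the infimum is over all maneuvers of duration $T$. The maneuver may depend on $N,f,g$ and $\rho$.

Write $\kappa=(1-\rho)/\rho$. Theorems 5.1 and 6.1 give the following table.

| weight | duration $T$ | least transient $Z_N^*(T)$ |
|---|---|---|
| $0\le\rho<\frac12$ | $\tau N$ with $\tau<\tau_*$ | $e^{(R(\tau)+o(1))N}$ with $R(\tau)>0$ |
| $0\le\rho<\frac12$ | $\tau_*N$ | tends to $\infty$, but is $e^{o(N)}$ |
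| $0\le\rho<\frac12$ | $\tau N$ with $\tau>\tau_*$ | tends to $1/\big((1-2\rho)\lvert f\rvert\,d(\tau)\big)$ |
| $\rho=\frac12$ | any | $\asymp N^2/(T+N)$ |
| $\frac12<\rho<1$ | any | $\asymp \kappa^{-N}/(T+\kappa^{-N/2})$ |

The quantities $\tau_*$, $R(\tau)$ and $d(\tau)\ge\tau-\tau_*$ come from one obstacle problem on the line, which does not involve $N$ (Definition 3.1). We give explicit bounds for $\tau_*$ and show that $\tau_*\to2\sqrt{2/|f|}$ as $\rho\uparrow\frac12$.

So the instability conjectured in [1], which is the case $\tau=0$, extends to all maneuvers of duration $\tau N$ with $\tau<\tau_*$, and no further. Past the threshold the ranking of [1] is reversed: the impulse unstable flock does better than the symmetric one by a factor of order $N$.

Two devices are borrowed from the theory of Beurling–Malliavin multipliers [11], in the form given by Koosis [12, Chapters X and XI]. They are the least superharmonic majorant and the rounding of a measure to a set of zeros. A threshold of a similar kind occurs in the Coron–Guerrero problem on null control with vanishing viscosity [13, 14]. We do not use those results.

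**Notational Conventions:** The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$, on an agent's index, or on a maneuver that is being estimated. The symbol $\asymp$ means equality up to such constants. We write $z=x+iy$ and denote the Poisson integral by

$$
H_yh(x)=\frac1\pi\int_{\mathbb R}\frac{y\,h(t)}{(x-t)^2+y^2}\,dt,\qquad y>0 .
$$

The *Poisson inequality* is the standard fact that a subharmonic function, bounded above on a half plane and upper semicontinuous on its closure, is at most the Poisson integral of its boundary values.

## 2. Preliminary Results

In this section we recall the frequency response and derive the estimates we need.

The vector of errors $e_k=z_0-z_k$, $1\le k\le N$, satisfies

$$
\ddot e=P(fe+g\dot e)+u\mathbf 1 . \tag{2.1}
$$

Here $(Pe)_k=e_k-(1-\rho)e_{k-1}-\rho e_{k+1}$ for $k<N$, $(Pe)_N=e_N-e_{N-1}$, and $e_0=0$. The $2N$ eigenvalues of this system are the roots of $\nu^2=\lambda(f+g\nu)$, where $\lambda$ runs through the spectrum of $P$.

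Let $U(\nu)=\int e^{-\nu t}du(t)$ and $\gamma(\nu)=1-\nu^2/(f+g\nu)$. The Laplace transform of $z_k$ is $a_kU/\nu^2$, where

$$
a_0=1,\qquad \gamma a_k=(1-\rho)a_{k-1}+\rho a_{k+1},\qquad \gamma a_N=a_{N-1}. \tag{2.2}
$$

Thus the Laplace transform of $e_N$ is

$$
K_N(\nu)U(\nu),\qquad\text{where}\quad K_N(\nu)=\frac{1-a_N(\nu)}{\nu^2}. \tag{2.3}
$$

From here to the end of Section 4 we assume $0\le\rho<\frac12$, and we set

$$
r=2\sqrt{\rho(1-\rho)}<1,\qquad m=\frac1{(1-2\rho)|f|}.
$$

The spectrum of $P$ then lies in $[1-r,1+r]$. This is [1, Proposition 2.1], quoted there from [16]; for $\rho=0$ the matrix is triangular. Hence the eigenvalues of (2.1) lie in a compact subset of $\{\operatorname{Re}\nu<0\}$ that does not depend on $N$.

For $\gamma\notin[-r,r]$ let $\mu$ be the root of smaller modulus of $\rho\mu^2-\gamma\mu+1-\rho=0$. If $\rho=0$, this means $\mu=1/\gamma$. Put

$$
q=\frac{\rho\mu^2}{1-\rho},\qquad \beta=\frac{\rho-(1-\rho)q}{1-\rho-\rho q}.
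$$

The next result is essentially contained in [2, Sections 5 and 6].

**Proposition 2.1.** *On the imaginary axis and on a fixed disc around $\nu=0$, the function $\mu$ is analytic, $|q|$ and $|\beta|$ are bounded by a constant less than 1, and*

$$
a_k=\mu^k\,\frac{1+\beta q^{N-k}}{1+\beta q^N}. \tag{2.4}
$$

*Near $\nu=0$ we have $\mu=1-m\nu^2+O(\nu^3)$ and $\beta=O(\nu^2)$. There is an $\omega_+>0$ such that $\ln|\mu(i\omega)|$ is positive for $0<|\omega|<\omega_+$, has simple zeros at $\pm\omega_+$, and is negative for $|\omega|>\omega_+$. It tends to $-\infty$ as $|\omega|\to\infty$.*

**Proof:** With $D=f^2+g^2\omega^2$ we have

$$
\gamma(i\omega)=1-\frac{|f|\omega^2}{D}+i\,\frac{|g|\omega^3}{D}. \tag{2.5}
$$

This curve avoids $[-r,r]$ and tends to infinity. So $\mu(i\omega)\to0$ and $\sup|q(i\omega)|<1$. The map $q\mapsto\beta$ is an automorphism of the unit disc, which gives the bound on $\beta$.

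Formula (2.4) is checked by substitution in (2.2), using $\gamma\mu=(1-\rho)(1+q)$. The expansions follow from $\mu(0)=1$, $\gamma=1+\nu^2/|f|+O(\nu^3)$, and $d\gamma/d\mu=2\rho-1$ at $\mu=1$.

The conformal map $\mu\mapsto\gamma$ takes the unit circle to the ellipse with semi-axes $1$ and $1-2\rho$, and $|\mu|>1$ exactly when $\gamma$ is inside this ellipse. By (2.5),

$$
(\operatorname{Re}\gamma)^2+\frac{(\operatorname{Im}\gamma)^2}{(1-2\rho)^2}-1=\frac{\omega^2}{D^2}\Big(\frac{g^2\omega^4}{(1-2\rho)^2}+(f^2-2|f|g^2)\omega^2-2|f|^3\Big).
$$

As a polynomial in $\omega^2$, the last factor has exactly one positive root, and that root is simple. ∎

The logarithmic amplification per agent is

$$
\varphi(\omega)=\max\{0,\ \ln|\mu(i\omega)|\}.
$$

This function is even, Lipschitz, and supported in $[-\omega_+,\omega_+]$. Near 0 it is analytic, with $\varphi(\omega)\sim m\omega^2$.

**Corollary 2.2.** *There is a constant $L$ such that the following hold for large $N$ and real $\omega$.*

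**i)** *$|a_{k-1}(i\omega)-a_k(i\omega)|\le C\omega^2e^{N\varphi(\omega)}$ and $|K_N(i\omega)|\le CNe^{N\varphi(\omega)}$. If $|\omega|\ge\omega_+$, then $|K_N(i\omega)|\le C/\omega^2$.*

**ii)** *$|K_N(i\omega)|\ge cN$ if $|\omega|\le\omega_+/2$.*

**iii)** *$|K_N(i\omega)|\ge c\,e^{N\varphi(\omega)}/(1+\omega^2)$ if $\big||\omega|-\omega_+\big|\ge L/N$.*

*Moreover, $N^{-1}K_N(i\zeta/N)\to m$ for every $\zeta\in\mathbb C$.*

**Proof:** By (2.4),

$$
a_{k-1}-a_k=\mu^{k-1}\,\frac{1-\mu+\beta q^{N-k}(q-\mu)}{1+\beta q^N},
\qquad
\ln|a_N(i\omega)|=N\ln|\mu(i\omega)|+O(\min\{1,\omega^2\}).
$$

These two formulas give i).

For $|\omega|\le\omega_+/2$ we have $\varphi\ge c\omega^2$. Hence $|1-a_N|\ge e^X-1$ with $X=(N-C)\varphi$. The inequality $e^X-1\ge X$ gives ii). The inequality $e^X-1\ge\frac12e^X\min\{1,X\}$ gives iii) in this range.

For $|\omega|\ge\omega_+/2$ we have $\big|\ln|\mu|\big|\ge c\min\{1,||\omega|-\omega_+|\}$. If $L$ is large, then $|a_N|\notin(\frac12,2)$ on the rest of the range in iii). There $|1-a_N|\ge\frac12\max\{1,|a_N|\}\ge ce^{N\varphi}$.

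Finally, (2.4) and the expansions at 0 give $K_N(\nu)=Nm+O(1)$ for $\nu=O(1/N)$. ∎

The argument in [1, Section 5] lacks a way to pass from an integral norm of the transient to its supremum. The following lemma supplies one.

**Lemma 2.3.** *There are $C_1,\delta>0$ such that every solution of $\ddot e=P(fe+g\dot e)$ satisfies*

$$
|e_N(t)|\le e^{-\delta(t-C_1N)}\sup_{s\ge0}|e_N(s)|,\qquad t\ge0 .
$$

*In particular the supremum is attained in $[0,C_1N]$, and $\int_0^\infty|e_N|\,dt\le CN\sup|e_N|$.*

**Proof:** Normalize the supremum to 1. The Laplace transform $E$ of $e_N$ is rational, vanishes at infinity, and satisfies $|E|\le1$ on the line $\operatorname{Re}\nu=1$. Its poles are among the $2N$ eigenvalues $\nu_j$, counted with multiplicity. The maximum principle in the half plane $\operatorname{Re}\nu\le1$ gives

$$
|E(\nu)|\prod_{j=1}^{2N}\Big|\frac{\nu-\nu_j}{\nu-2+\bar\nu_j}\Big|\le1 .
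$$

Choose $\delta>0$ and a contour in $\operatorname{Re}\nu\le-\delta$ that surrounds the compact set containing the eigenvalues for all $N$. On it $|E|\le e^{CN}$. Now use $e_N(t)=\frac1{2\pi i}\oint E(\nu)e^{\nu t}d\nu$. ∎

## 3. The Least Majorant

To avoid a large transient, $|U(i\omega)|$ must be about as small as $e^{-N\varphi(\omega)}$, although $U(0)=1$. The following definition measures how far this is compatible with a duration $\tau N$.

**Definition 3.1.** For $\tau\ge0$, let $\mathcal S_\tau$ be the set of bounded Borel functions $\psi\ge\varphi$ on $\mathbb R$ that satisfy

$$
H_y\psi\le\psi+\tau y/2\qquad\text{for all }y>0 .
$$

Let $\psi_\tau$ be the pointwise infimum of $\mathcal S_\tau$. Put

$$
R(\tau)=\psi_\tau(0),\qquad \tau_*=\inf\{\tau:R(\tau)=0\},\qquad d(\tau)=\tau-\frac2\pi\int_{\mathbb R}\frac{\psi_\tau(x)}{x^2}\,dx\quad(\tau\ge\tau_*).
$$

We extend $-\psi_\tau$ to the plane by $V_\tau(z)=\tau|y|/2-H_{|y|}\psi_\tau(x)$.

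**Proposition 3.2.**

**i)** *The function $\psi_\tau$ belongs to $\mathcal S_\tau$, is even and Lipschitz, and is at most $\max\varphi$. For each $x$, the function $\tau\mapsto\psi_\tau(x)$ is nonincreasing, convex and continuous on $[0,\infty)$.*

**ii)** *The function $V_\tau$ is Lipschitz and subharmonic on $\mathbb C$. There is a bounded even function $w\ge0$, depending on $\tau$, such that*

$$
V_\tau(z)+R(\tau)=\int_0^\infty\ln\Big|1-\frac{z^2}{t^2}\Big|\,w(t)\,dt . \tag{3.1}
$$

*Also $R(0)=\max\varphi$.*

**iii)** *If $v$ is subharmonic on $\mathbb C$, $v(z)-\tau|y|/2$ is bounded above, and $v\le-\varphi$ on $\mathbb R$, then $v\le-\psi_\tau$ on $\mathbb R$.*

**Proof:** i) The class $\mathcal S_\tau$ contains the constant $\max\varphi$. It is preserved by reflection and by $\psi\mapsto\psi(\cdot+h)+|h|\operatorname{Lip}\varphi$. So $\psi_\tau$ is even and Lipschitz. For every $\psi\in\mathcal S_\tau$ we have $H_y\psi_\tau\le H_y\psi\le\psi+\tau y/2$, and hence $\psi_\tau\in\mathcal S_\tau$.

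Monotonicity is clear. Convexity holds because the defining inequalities are linear in $(\psi,\tau)$, and it gives continuity for $\tau>0$. As $\tau\downarrow0$, the functions $\psi_\tau$ increase to a member of $\mathcal S_0$, which must be $\psi_0$.

ii) Write $\varphi=\max\{0,h\}$ with $h$ smooth and compactly supported. Since $|H_yh-h|\le Cy$, we get $\varphi\le H_y\varphi+Cy$. Therefore $H_y\psi_\tau+Cy\in\mathcal S_\tau$, and so

$$
-Cy\le H_y\psi_\tau-\psi_\tau\le\tau y/2 .
$$

By the semigroup property of $H_y$, it follows that $0\le\partial_yV_\tau\le\tau/2+C$ in the upper half plane. Thus $V_\tau$ is Lipschitz, and the bounded harmonic function $\partial_yV_\tau$ equals $\pi H_yw$ for some bounded even $w\ge0$.

The two sides of (3.1) are harmonic for $y>0$ and have the same $y$-derivative. Their difference is therefore affine in $x$. It is even, so it is constant, and letting $z\to0$ shows that it is zero. Continuity and symmetry extend (3.1) to $\mathbb C$. In particular $\Delta V_\tau$ is the measure $2\pi w(x)\,dx$ on the real axis, and $V_\tau$ is subharmonic. The function $V_0$ is also bounded, hence constant, and so $R(0)=\max\varphi$.

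iii) Apply the Poisson inequality first below the line $\operatorname{Im}z=y/2$ and then above the real axis, each time after subtracting the linear growth. This gives

$$
v(x)\le H_{y/2}\big[v(\cdot+iy/2)\big](x)+\tau y/4\le H_yv(x)+\tau y/2 .
$$

Hence $\min\{-v,\max\varphi\}\in\mathcal S_\tau$. ∎

**Proposition 3.3.** *We have*

$$
0<\frac2\pi\int_{\mathbb R}\frac{\varphi(\omega)}{\omega^2}\,d\omega\le\tau_*<\infty,
\qquad\text{and for }\rho>0,\qquad
\tau_*\le\frac{\ln\kappa}{\big(\sqrt{1-\rho}-\sqrt\rho\big)\sqrt{|f|}} .
$$

*For fixed $f$ and $g$, $\tau_*\to2\sqrt{2/|f|}$ as $\rho\uparrow\frac12$.*

**Proof:** If $R(\tau)=0$, divide $H_y\psi_\tau(0)\le\tau y/2$ by $y$ and let $y\downarrow0$. This gives

$$
\frac2\pi\int_{\mathbb R}\frac{\psi_\tau(x)}{x^2}\,dx\le\tau, \tag{3.2}
$$

and the lower bound follows.

Let $\Phi(x)=1-\sqrt{\max\{0,1-x^2\}}$. For $A,b>0$ consider

$$
v(z)=A\Big(\big|\operatorname{Re}\sqrt{1-z^2/b^2}\big|-1\Big).
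$$

This function is subharmonic, is at most $A|y|/b$, and equals $-A\Phi(x/b)$ on $\mathbb R$. Since $v(0)=0$, Proposition 3.2 iii) shows that

$$
\varphi\le A\Phi(\cdot/b)\quad\Longrightarrow\quad\tau_*\le2A/b .
$$

The hypothesis holds for $b=1$ and large $A$. So $\tau_*<\infty$.

For $\rho>0$ take $A=\frac12\ln\kappa$ and $b^2=|f|(1-r)$, so that $r\cosh A=1$. Write $\mu=e^{A-\chi}$. Then $\operatorname{Re}\chi>0$ and $\gamma=r\cosh\chi$. At $\omega=bx$ with $|x|\le1$, Equation (2.5) and the convexity of $s\mapsto\cosh\sqrt s$ give

$$
\cosh(\operatorname{Re}\chi)\ge\frac{|\gamma|}{r}\ge\frac{1-\omega^2/|f|}{r}=(1-x^2)\cosh A+x^2\ge\cosh\big(A\sqrt{1-x^2}\big).
$$

So $\varphi(bx)\le A\Phi(x)$ for all $x$. Since $1-r=(\sqrt{1-\rho}-\sqrt\rho)^2$, this proves the upper bound.

As $\rho\uparrow\frac12$, both $A$ and $b$ tend to 0, and $2A/b\to2\sqrt{2/|f|}$. For fixed $x$,

$$
\cosh\chi-1=(\cosh A-1)(1-x^2+o(1)),
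$$

so $\varphi(bx)/A\to\Phi(x)$. Since $\int\Phi(x)x^{-2}dx=\pi$, Fatou's lemma shows that the lower bound is at least $(1-o(1))\,2A/b$. ∎

Long waves in the symmetric flock travel at $\sqrt{|f|/2}$ agents per unit time. So for $\rho$ near $\frac12$, the time $\tau_*N$ is close to that of one round trip through the flock.

**Proposition 3.4.** *For $\tau\ge\tau_*$, as $z\to0$ and $t\downarrow0$,*

$$
V_\tau(z)=\frac{d(\tau)}2|y|+o(|z|),\qquad \int_0^tw(s)\,ds=\frac{d(\tau)}{2\pi}\,t+o(t). \tag{3.3}
$$

*The function $d$ is continuous on $[\tau_*,\infty)$, with $d(\tau_*)=0$ and $d(\tau)\ge\tau-\tau_*$.*

**Proof:** By continuity $R(\tau_*)=0$, so (3.2) holds for all $\tau\ge\tau_*$. Dominated convergence shows that $d$ is continuous and nonnegative. For $y>0$,

$$
\frac{V_\tau(\varepsilon z)}{\varepsilon}=\frac{\tau y}2-\frac y\pi\int\frac{\psi_\tau(t)}{|t-\varepsilon z|^2}\,dt .
$$

Since $|t-\varepsilon z|\ge|t|\,y/|z|$, this tends to $d(\tau)y/2$ as $\varepsilon\downarrow0$. The convergence to $d(\tau)|y|/2$ is locally uniform on $\mathbb C$, because $V_\tau$ is Lipschitz. Taking Laplacians shows that the bounded functions $w(\varepsilon\,\cdot)$ converge weakly to $d(\tau)/2\pi$. This proves (3.3).

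Suppose that $d=d(\tau_*)>0$. Extend $\varphi$ analytically near 0, and consider the subharmonic function

$$
W(z)=-\operatorname{Re}\varphi(z)+\frac d4|y|-\frac{d}{8\varepsilon}\operatorname{Re}z^2,\qquad |z|\le\varepsilon .
$$

On the circle $|z|=\varepsilon$ we have $\operatorname{Re}z^2=\varepsilon^2-2y^2$. There (3.3) gives $V_{\tau_*}-W\ge d\varepsilon/8-o(\varepsilon)$. Fix $\varepsilon$ so small that this is positive.

For $\tau<\tau_*$, convexity gives $0\le\psi_\tau-\psi_{\tau_*}\le(1-\tau/\tau_*)\max\varphi$. So $V_\tau>W$ on the circle for some $\tau<\tau_*$. Let $v=\max\{V_\tau,W\}$ inside the circle and $v=V_\tau$ outside. Then $v$ satisfies the hypotheses of Proposition 3.2 iii), and $v(0)=0$. Hence $R(\tau)=0$, contradicting $\tau<\tau_*$.

Thus $d(\tau_*)=0$. The last inequality follows from $\psi_\tau\le\psi_{\tau_*}$. ∎

## 4. Laplace Transform and Zeros

We first show that the transform of every maneuver is controlled by $\psi_\tau$. We then construct entire functions that match this bound, by placing their zeros according to the density $w$.

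For a maneuver of duration $T=\tau N$ put

$$
F(z)=e^{izT/2}\,U(iz),\qquad G(z)=F(z)\Big(\frac{\sin z}z\Big)^2 .
$$

These are entire functions, bounded on $\mathbb R$, of exponential type at most $T/2$ and $T/2+2$ respectively. Both equal 1 at $z=0$.

**Proposition 4.1.** *Let $0<\tau<\tau'$. For large $N$, every maneuver $u$ of duration $\tau N$ satisfies*

$$
|G(\omega)|\le CZ_N(u)\quad(|\omega|\le\omega_+/2),\qquad |G(\omega)|\le CNZ_N(u)\,e^{-N\psi_{\tau'}(\omega)}\quad(\omega\in\mathbb R),
$$

*with $C$ independent of $\tau'$. In particular, $Z_N(u)\ge e^{NR(\tau')}/(CN)$.*

**Proof:** Write $Z=Z_N(u)$. Lemma 2.3 applies after time $T$, so

$$
|K_N(i\omega)F(\omega)|\le\int_0^\infty|e_N|\,dt\le CNZ .
$$

Corollary 2.2 ii) gives the first inequality. Corollary 2.2 iii) gives

$$
|G(\omega)|\le CNZe^{-N\varphi(\omega)} \tag{4.1}
$$

outside the set $I_N=\{\omega:||\omega|-\omega_+|\le L/N\}$.

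We claim that $\sup_{\mathbb R}|G|\le C\sup_{\mathbb R\setminus I_N}|G|$ for large $N$. If not, there is a sequence of maneuvers with $N\to\infty$ for which the ratio of these suprema tends to infinity. The functions $G(\pm\omega_++\zeta/N)/\sup_{\mathbb R}|G|$ are bounded by $e^{C|\operatorname{Im}\zeta|}$. For one choice of sign, a subsequence converges to an entire function that has modulus 1 somewhere in $[-L,L]$ and vanishes on the rest of the real axis. This is impossible.

Since $N\varphi\le C$ on $I_N$, the claim extends (4.1) to all of $\mathbb R$. Now apply Proposition 3.2 iii), with $\tau'$, to $v=N^{-1}\ln\big(|G|/(CNZ)\big)$. The last assertion is the case $\omega=0$. ∎

The next result shows that, on the time scale $N$, a bounded transient is effectively confined to a window of length $d(\tau)$, although the maneuver has length $\tau$.

**Proposition 4.2.** *If $\tau>\tau_*$, then $\liminf_{N\to\infty} Z_N^*(\tau N)\ge m/d(\tau)$.*

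**Proof:** Take maneuvers of duration $T=\tau N$, along a sequence of $N$, with $Z_N(u)\to Z<\infty$. Fix $\tau'>\tau$, $0<\varepsilon<\omega_+/2$, and $\zeta\in\mathbb C$ with $\eta=|\operatorname{Im}\zeta|>0$. The Poisson inequality and Proposition 4.1 give, for large $N$,

$$
\ln|G(\zeta/N)|\le C+\frac{\tau'\eta}2+\frac\eta\pi\int_{|\omega|>\varepsilon}\frac{N^{-1}\ln N-\psi_{\tau'}(\omega)}{|\omega-\zeta/N|^2}\,d\omega .
$$

Here $C$ may depend on $Z$, but not on $\varepsilon$, $\tau'$ or $\zeta$. Let $N\to\infty$, then $\varepsilon\downarrow0$, then $\tau'\downarrow\tau$. We obtain

$$
\limsup_N|F(\zeta/N)|\le Ce^{d(\tau)\eta/2}. \tag{4.2}
$$

Consider the functions $h_N(s)=e_N(T/2+Ns)$. They vanish for $s<-\tau/2$. By Lemma 2.3 they are $O(e^{-\delta N(s-s_0)})$ for $s\ge s_0=\tau/2+C_1$. A subsequence therefore converges weak-$*$ in $L^\infty$ to a compactly supported $h$ with $|h|\le Z$. By (2.3) and Corollary 2.2, for every $\zeta\in\mathbb C$,

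$$
\int h(s)e^{-i\zeta s}ds=\lim_N N^{-1}K_N(i\zeta/N)\,F(\zeta/N)=m\lim_N F(\zeta/N).
$$

At $\zeta=0$ this says $\int h=m$. By (4.2) and the Paley–Wiener theorem, $h$ is supported in $[-d(\tau)/2,d(\tau)/2]$. So $m\le d(\tau)Z$. ∎

We turn to the construction. Fix $\tau>0$ and let $n(t)=\int_0^tw$, with $w$ from (3.1). For $j\ge1$ let $t_j$ be the least solution of $Nn(t)=j$, or $\infty$ if there is none. Since $w$ is bounded, $Nt_j\ge cj$. Define

$$
B_N(z)=\prod_{j\ge1}\Big(1-\frac{z^2}{t_j^2}\Big).
$$

**Proposition 4.3.** *The function $B_N$ has exponential type at most $\tau N/2$, and*

$$
|B_N(\omega)|\le C(1+N|\omega|)\,e^{N(R(\tau)-\varphi(\omega))},\qquad\omega\in\mathbb R .
$$

*If $\tau>\tau_*$, then $Nt_j\to2\pi j/d(\tau)$ for each fixed $j$.*

**Proof:** We use the rounding argument of [12, Chapter X]. Fix $z$ with $y\ne0$. Let $\ell(t)=\ln|1-z^2/t^2|$, and let $\theta(t)\in[0,1)$ be the fractional part of $Nn(t)$. By (3.1) and integration by parts,

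$$
\ln|B_N(z)|-N\big(V_\tau(z)+R(\tau)\big)=-\int_0^\infty\ell\,d\theta=\int_0^\infty\theta\,\ell'\,dt\le\int_0^\infty\max\{\ell',0\}\,dt .
$$

The boundary terms vanish because $\theta(t)=O(t)$ at 0 and $\ell(\infty)=0$.

Since $|1-sz^2|^2$ is a convex quadratic in $s$, the last integral equals $-\ln\min_{s\ge0}|1-sz^2|$. This minimum is 1 if $|x|\le|y|$, and $2|xy|/|z|^2$ otherwise. In both cases it is at least $|y|/|z|$.

The zeros of $B_N$ are real, so $|B_N(x+iy)|$ increases with $|y|$. Apply the estimate just obtained at $x+i(|y|+1/N)$, and use that $V_\tau$ is Lipschitz. For every $z\in\mathbb C$ we get

$$
|B_N(z)|\le C(1+N|x|)\,e^{N(V_\tau(z)+R(\tau))}.
$$

The first two assertions follow from $V_\tau\le\tau|y|/2$ on $\mathbb C$ and $V_\tau\le-\varphi$ on $\mathbb R$. The last follows from (3.3). ∎

## 5. The Slow Modes

When $\rho\ge\frac12$ the spectrum of $P$ approaches 0. The least transient is then governed by the trace of $P^{-1}$, and there is no sharp threshold.

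**Theorem 5.1.** *Uniformly in $N\ge2$ and $T\ge0$,*

$$
Z_N^*(T)\asymp\frac{N^2}{T+N}\quad\text{if }\rho=\tfrac12,\qquad\qquad Z_N^*(T)\asymp\frac{\kappa^{-N}}{T+\kappa^{-N/2}}\quad\text{if }\tfrac12<\rho<1 .
$$

**Proof:** Put $b_k=\kappa^{1-k}$ for $1\le k\le N$, $b_{N+1}=0$, and $\pi_k=b_k+b_{k+1}$. The matrix $P$ is self-adjoint for the inner product with weights $\pi_k$, and

$$
\langle e,Pe\rangle=\sum_{k=1}^Nb_k(e_k-e_{k-1})^2,\qquad (P^{-1})_{jk}=\pi_k\sum_{i\le\min\{j,k\}}\frac1{b_i}.
$$

Let $\Pi=\sum_k\pi_k$, $\Omega=\sum_{k\le N}1/b_k$ and $S=\operatorname{tr}P^{-1}$. Then $\Pi\le S\le\Pi\Omega$. For $\rho=\frac12$ we have $S=N^2\asymp\Pi\Omega$. For $\rho>\frac12$ the sum $\Omega$ is bounded, so $S\asymp\Pi\Omega\asymp\kappa^{-N}$. It remains to prove that $Z_N^*(T)\asymp S/(T+\sqrt S)$.

*Upper bound.* Without forcing, the energy $\langle\dot e,\dot e\rangle+|f|\langle e,Pe\rangle$ does not increase. Also $e_N^2\le\Omega\langle e,Pe\rangle$, by the Cauchy–Schwarz inequality. The kick gives initial energy $\Pi$, so $Z_N(\delta_0)\le C\sqrt S$.

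Under constant unit acceleration, (2.1) has the equilibrium $e^*=P^{-1}\mathbf 1/|f|$. Its entries lie in $[0,\Pi\Omega/|f|]$. The difference $e-e^*$ is unforced and has initial energy $\langle e^*,\mathbf 1\rangle\le\Pi^2\Omega/|f|$. Hence $|e_N|\le2\Pi\Omega/|f|$. Uniform acceleration on $[0,T]$ is the difference of two such inputs divided by $T$, so it gives $Z_N\le CS/T$.

*Lower bound.* Let $\eta=1/(T+\sqrt S)\le1$. Apply the Poisson inequality to $\ln|e^{\nu T}U(\nu)|$ at $\nu=0$, in the half plane $\operatorname{Re}\nu<\eta$. Apply it also to $\ln|K_N|$ at $\nu=2\eta$, in the half plane $\operatorname{Re}\nu>\eta$. The two Poisson kernels on the line $\operatorname{Re}\nu=\eta$ coincide, and on that line $|K_NU|\le Z_N(u)/\eta$. Adding the two inequalities gives

$$
|K_N(2\eta)|\le e^{\eta T}Z_N(u)/\eta\le3Z_N(u)/\eta .
$$

By (2.2) and Cramer's rule, $1/a_N=\det(I+sP^{-1})$ with $s=\nu^2/(|f|+|g|\nu)$. For $\nu>0$ this determinant is at least $1+sS$. At $\nu=2\eta$ we have $s\ge c\eta^2$ and $\eta^2S\le1$. So $1-a_N\ge c\eta^2S$ and $K_N(2\eta)\ge cS$. Therefore $Z_N(u)\ge c\eta S$. ∎

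## 6. Impulse Stability

We can now say which durations allow the leader to avoid the instability of [1].

**Theorem 6.1.** *Let $f,g<0$ and $0\le\rho<\frac12$, and suppose that $T_N/N\to\tau\in[0,\infty)$.*

**i)** *$N^{-1}\ln Z_N^*(T_N)\to R(\tau)$. This limit is positive if and only if $\tau<\tau_*$.*

**ii)** *If $\tau>\tau_*$, then*

$$
Z_N^*(T_N)\to\frac1{(1-2\rho)\,|f|\,d(\tau)} .
$$

*For each $\varepsilon>0$ this value is attained asymptotically, within a factor $1+\varepsilon$, by maneuvers with continuous acceleration that also satisfy, uniformly in $t$ and $k$,*

$$
|\ddot z_0|\le \frac{C}{N},\qquad\Big|\frac{d^i}{dt^i}(z_{k-1}-z_k)\Big|\le\frac{C}{N^{1+i}}\quad(i=0,1,2). \tag{6.1}
$$

*Here $C$ may depend on $\tau$ and $\varepsilon$.*

**iii)** *If $\tau=\tau_*$, then $Z_N^*(T_N)\to\infty$.*

**Proof:** The function $Z_N^*(T)$ is nonincreasing in $T$, and $R$ and $d$ are continuous. So Propositions 4.1 and 4.2 give the lower bounds in i) and ii). Since $d(\tau_*)=0$, Proposition 4.2 also gives iii). For the same reasons it suffices to prove the upper bounds with maneuvers of duration $\tau N+O(1)$ when $\tau>0$, and with the kick when $\tau=0$.

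For the kick, Corollary 2.2 i) gives

$$
Z_N(\delta_0)\le\frac1{2\pi}\int|K_N(i\omega)|\,d\omega\le CNe^{NR(0)} .
$$

For $\tau>0$ we use the Paley–Wiener theorem in the following form. Let $F$ be an even entire function of type at most $T/2$, real, bounded and integrable on $\mathbb R$, with $F(0)=1$. Then $F(\omega)=e^{i\omega T/2}U(i\omega)$ for a maneuver of duration $T$ with continuous acceleration. By (2.3),

$$
e_N(T/2+t)=\frac1{2\pi}\int K_N(i\omega)F(\omega)e^{i\omega t}\,d\omega . \tag{6.2}
$$

For i), take $F(\omega)=B_N(\omega)(\sin\omega/\omega)^3$. The duration is $\tau N+6$. Proposition 4.3 and Corollary 2.2 i) give $Z_N\le CN^2e^{NR(\tau)}$.

For ii), we alter finitely many zeros of $B_N$, so that the transient is nearly constant on its window. Write $d=d(\tau)$ and $\xi_j=2\pi j/d$. For a positive integer $l$ let

$$
p(s)=c_l\big(1-\sin^{2l}(\pi s/d)\big)^3\quad\text{for }|s|\le d/2,\qquad p(s)=0\quad\text{otherwise},
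$$

where $c_l$ makes $\int p=1$. Fix $l$ so large that $\max p=c_l\le(1+\varepsilon/2)/d$.

On its support, $p$ is a trigonometric polynomial of period $d$ and degree $J=3l$. Its Fourier transform $\hat p(\xi)=\int p(s)e^{-i\xi s}ds$ is therefore $\sin(d\xi/2)$ times a rational function whose poles are simple and lie among the $\xi_j$ with $|j|\le J$. Since $p$ vanishes to order six at $\pm d/2$, we also have $\hat p(\xi)=O(|\xi|^{-7})$. The product formula for the sine gives

$$
\hat p(\xi)=Q(\xi)\prod_{j>J}\Big(1-\frac{\xi^2}{\xi_j^2}\Big),
$$

where $Q$ is a real even polynomial with $Q(0)=1$ and $\deg Q\le2J-6$. Define

$$
F(\omega)=Q(N\omega)\prod_{j>J}\Big(1-\frac{\omega^2}{t_j^2}\Big).
$$

This function has type at most $\tau N/2$. Since $Nt_j\to\xi_j$ and $Nt_j\ge cj$, we have $F(\xi/N)\to\hat p(\xi)$ locally uniformly. Moreover, for large $N$,

$$
|F(\omega)|\le C(1+N|\omega|)^{-5}e^{-N\varphi(\omega)},\qquad\omega\in\mathbb R . \tag{6.3}
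$$

For $N|\omega|\le2\xi_J$ this follows from the local convergence. For $N|\omega|\ge2\xi_J$ the rational function $F/B_N$ is $O(|N\omega|^{-6})$, and Proposition 4.3 applies with $R(\tau)=0$.

Substitute $\omega=\xi/N$ and $t=Ns$ in (6.2). By (6.3) and Corollary 2.2, the function $N^{-1}K_N(i\xi/N)F(\xi/N)$ is bounded by $C(1+|\xi|)^{-5}$ and tends to $m\hat p(\xi)$. Hence

$$
e_N(\tau N/2+Ns)\to m\,p(s)\quad\text{uniformly in }s .
$$

This is the upper bound in ii). Finally, the transform of $z_{k-1}-z_k$ is $(a_{k-1}-a_k)U/\nu^2$. By (6.3) and Corollary 2.2 i), both it and $U$ are bounded by $C(1+N|\omega|)^{-5}$ on the imaginary axis. Fourier inversion gives (6.1). ∎

By (6.1), every gap stays within $O(1/N)$ of its prescribed value. So for any fixed positive spacing and large $N$, these starts are free of collisions.

One may instead allow the leader unlimited time, but only a limited number of kicks. We use Turán's lemma in Nazarov's form [15]. It states that if $h(\omega)=\sum_{j=1}^n c_je^{-is_j\omega}$ with all $s_j$ real, and $I'\subset I$ are intervals, then

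$$
\sup_I|h|\le\big(C_0|I|/|I'|\big)^{n-1}\sup_{I'}|h|,
$$

where $C_0$ is an absolute constant.

**Theorem 6.2.** *Let $f,g<0$ and $0\le\rho<\frac12$, and let $N$ be large.*

**i)** *If a maneuver $u$ consists of $n$ kicks, of any sizes and signs and at any times, then $Z_N(u)\ge e^{cN-Cn}$.*

**ii)** *There is a maneuver of duration at most $CN$, consisting of at most $CN$ forward kicks, with $Z_N(u)\le C$.*

**Proof:** i) Between two kicks, and after the last one, $e$ agrees with an unforced solution. If such an interval is longer than $C_1N$, then by Lemma 2.3 the last component of that solution attains its supremum within the interval. So each of the $n$ intervals, long or short, contributes at most $CNZ_N(u)$ to $\int|e_N|$.

By (2.3) and Corollary 2.2 iii), it follows that $|U(i\omega)|\le CnNZ_N(u)e^{-cN}$ on $I'=[\omega_+/4,\omega_+/2]$. Apply Turán's lemma with $I=[0,\omega_+/2]$, and use $U(0)=1$.

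ii) We use binomial weights, as in the repeated input shapers of [10]. Let $h=\pi/\omega_+$, and choose an integer $l$ with $\varphi(\omega)\le lh^2\omega^2/8$ for all $\omega$. Take

$$
U(\nu)=\Big(\frac{1+e^{-h\nu}}2\Big)^{lN}\Big(\frac1N\sum_{j=0}^{N-1}e^{-jh\nu}\Big)^2 .
$$

This maneuver consists of at most $(l+2)N$ forward kicks at intervals $h$.

For $|\omega|\le\omega_+$ we have $|\cos(h\omega/2)|\le e^{-h^2\omega^2/8}$. Corollary 2.2 i) then gives $|K_NU|\le CN(1+N|\omega|)^{-2}$ at $\nu=i\omega$. For $|\omega|\ge\omega_+$ it gives $|K_NU|\le C/\omega^2$. Thus $\int|K_NU|\,d\omega\le C$, and $Z_N(u)\le C$. ∎

The maneuvers above are planned in advance, and they do not alter the frequency response of the flock. Disturbances with frequencies in $(0,\omega_+)$ are still amplified exponentially. The maneuvers of Theorem 6.1 may also involve some braking. For a leader that never brakes, Theorems 6.1 and 6.2 show that the time needed for a bounded transient is still of order $N$. We have not determined the best constant in that case.
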